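# Realized Treatment Effects in High Dimensional Panel Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** With one treated unit, the synthetic control gap in a given period is the treatment effect plus an idiosyncratic shock, and more data do not remove the shock. We show that a quantile factor model can separate the two. Suppose that the untreated outcome has a volatility factor, and that the joint law of the effect and the idiosyncratic rank does not depend on the factors. We construct an estimator of the effect realized in each period that asymptotically matches the Bayes rule which knows this law and the factors. Whatever the dependence between effect and rank, its mean squared error is strictly below that of the infeasible synthetic control. The error tends to zero in the constant quantile treatment effect model of Xu and Zheng (2025). If the joint law has a square-integrable density, with no smoothness, the distance to the Bayes rule is $O_p(T^{-1/6})$ in balanced panels. With $\beta$ derivatives it is $O_p(T^{-(2\beta+1)/(4\beta+6)})$. These rates are minimax and do not depend on the number of factors. In contrast, the mean effect given a low untreated rank cannot be estimated faster than $1/\log T$.

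## 1 Introduction

The main output of a synthetic control study (Abadie et al., 2010; Xu, 2017) is a plot of the gap between the treated unit and its predicted counterfactual. Readers take it as the path of the policy effect. Yet even with known factors and loadings, the gap contains the treated unit's idiosyncratic shock. The literature treats this shock as an irreducible error. It averages over periods, targets a systematic part of the effect (Bai and Wang, 2026), or reports intervals whose width does not shrink (Cattaneo et al., 2021; Chernozhukov et al., 2021).

Xu and Zheng (2025) ask how a policy changes growth in bad and in good times. They estimate quantile treatment effects on the treated (QTT) with the quantile factor model (QFM) of Chen et al. (2021). A QTT compares two marginal distributions, so it does not say what the policy did in any particular quarter. They regard period-specific effects as out of reach without the subunit data used by Gunsilius (2023).

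In this paper, we estimate the effect realized in each period from aggregate data alone. The source of information is the kind of factor that Xu and Zheng's method finds and principal components miss: one that scales the idiosyncratic shock. We add one identifying restriction, which their leading example satisfies. The joint law of the effect and the idiosyncratic rank must not depend on the factors. The two may depend on each other in any way. We obtain three results.

1. **The synthetic control error is not a floor.** Our estimator attains the risk of the Bayes rule that knows the joint law, and this risk is always strictly smaller than that of the infeasible synthetic control. If the QTT is constant, as Xu and Zheng assume, the Bayes risk is zero, so the path of realized effects is estimated consistently (Theorems 1 and 2).
2. **The minimax rate is polynomial and free of dimension.** It is $T^{-1/6}$ with no smoothness of the joint density, and $T^{-(2\beta+1)/(4\beta+6)}$ with $\beta$ derivatives. The upper bound also holds for every posterior moment, which gives period-specific standard errors (Theorems 3 and 4).
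3. **The definition of a downturn matters.** The average effect over periods with a low observed outcome is estimable at a polynomial rate. The average effect over periods with a low untreated rank is estimable at best logarithmically (Theorems 3 and 4).

The estimator fits the joint law and applies the Bayes rule of the fit. The fit can be very inaccurate, but we show that its errors lie in directions to which the Bayes rule is insensitive.

Several lines of work are related. Heckman et al. (1997) identify distributions of effects from independence restrictions, and Wu and Mao (2025) do so from a transition law that is stable across experiments. With a single volatility factor, our model is a random coefficient regression (Beran and Hall, 1992). With bounded regressors, the law of the coefficients is in general estimable only at logarithmic rates (Hohmann and Holzmann, 2016; Gaillac and Gautier, 2022; see also arXiv:2612.32456). The derivative identity behind Theorem 1(i) is that of Hoderlein and Mammen (2007). The closest statistical work is Gaillac (2023). He predicts individual coefficients in linear random coefficient models, by minimum distance and by a Tweedie-type formula, and obtains optimal rates for the latter under smoothness conditions. That a Bayes rule can be easier to estimate than its prior is familiar from Gaussian empirical Bayes (Jiang and Zhang, 2009).

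Relative to this work, our results differ in three ways. First, the object recovered is the unobserved counterfactual of a single treated unit. Second, no smoothness is needed for a polynomial rate, and no derivative of an observed distribution is estimated. Third, the regressor is a latent quantile curve, which may be infinite dimensional and is itself estimated, and its dimension does not affect the rate.

Section 2 presents the model and the estimator. Section 3 states the theory. Section 4 discusses extensions and Section 5 concludes. Proofs are in the Appendix.

## 2 Framework

### 2.1 Model

We observe $N$ control units and one treated unit for $T$ periods. Treatment starts at $T_0+1$, and $T_1=T-T_0$. There is no anticipation or interference. The treated unit has potential outcomes $y_t^0,y_t^1$ and observed outcome $y_t$. Its untreated outcome follows a QFM at all quantiles:

$$
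y_t^0=Q_t(U_t),\qquad Q_t(\tau)=\lambda(\tau)'f_t(\tau). \tag{2.1}
$$

The rank $U_t$ is uniform on $(0,1)$ and independent of the factors. Our target is the realized effect $\alpha_t=y_t^1-y_t^0$ for each $t>T_0$.

Let $m_t=\int_0^1Q_t(u)\,du$ and $x_t=Q_t-m_t$. The best prediction of $y_t^0$ from the factors is $m_t$, and we call it the *oracle synthetic control*. Its gap is $y_t-m_t=\alpha_t+x_t(U_t)$, with mean squared error $R^{SC}=\mathbb E[x_t(U_t)^2]$. We write

$$
x_t(\tau)=s_t'q_t(\tau). \tag{2.2}
$$

Here $s_t\in\mathbb R^d$ collects the *volatility factors*, and $q_t:(0,1)\to\mathbb R^d$ is a random curve with integral zero and strictly increasing first coordinate. The substantive requirement is that $s_t$ varies given $q_t$. Any number of quantile-dependent factors may enter $q_t$.

The *exclusion restriction* is that the law $\mu$ of $(\alpha_t,U_t)$ does not depend on the factors. The leading example of Xu and Zheng (2025) is

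$$
y_t^0=\lambda_1f_{1t}+\lambda_2f_{2t}+\lambda_3f_{3t}u_t,\qquad \alpha_t=u_t+0.5, \tag{2.3}
$$

with $u_t$ standard normal. It satisfies the restriction, with $d=1$, $s_t=f_{3t}$ and $q_t=\lambda_3\Phi^{-1}$.

Our benchmark is the Bayes rule and its posterior variance,

$$
\alpha_t^*=\mathbb E[\alpha_t\mid y_t,Q_t],\qquad \sigma_t^2=\operatorname{Var}(\alpha_t\mid y_t,Q_t),\qquad R^*=\mathbb E\sigma_t^2 .
$$

No function of $y_t$ and the factors has mean squared error below $R^*$.

Some variation in $x_t$ is necessary. If $x_t=x$ is fixed, then any law of the gap $Y$ is generated by $\alpha=Y-x(U)$ with $Y$ independent of $U$. Under that law the gap is itself the Bayes rule. So in a factor model with only location factors, the gap cannot be improved uniformly.

### 2.2 Estimation

#### 2.2.1 Estimating the Untreated Quantile Curves

The second stage needs only estimates $\widehat Q_t$ of the curves $Q_t$. Let $1/n$ be the order of their mean squared error, and let $\ell=\lfloor\sqrt T\rfloor$. Suppose first that the factors do not depend on $\tau$, although their loadings may vanish at some quantiles, as in (2.3) and in Chen and Feng (2025). Then the following procedure has $n=\min\{N,T\}$.

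**Algorithm 1 (Untreated Quantile Curves).**

*Step 1:* Compute $\widehat f_t$ from the controls by the unsmoothed method of Chen et al. (2021), at a quantile where all factors are active.

*Step 2:* For $\tau\in[n^{-1/3},1-n^{-1/3}]$, let $\widehat\lambda(\tau)$ be the $\tau$-quantile regression of $y_t$ on $\widehat f_t$ over $t\le T_0-\ell$, constrained to a fixed closed ball $\mathcal B$. Extend $\widehat\lambda$ by its endpoint values, and set $\widehat Q_t=\widehat\lambda'\widehat f_t$.

#### 2.2.2 Estimating the Realized Effects

Choose the unit of measurement so that $|\alpha_t|\le1$ and $|x_t|\le1$. For integers $j$, define $\theta_j(u)=\mathbb E[e^{\mathrm ij\alpha_t}\mid U_t=u]$. Let $h_{0t}$ be the density of $y_t$ given the factors, and put

$$
g_{kt}(y)=\mathbb E[x_t(U_t)^k\mid y_t=y,Q_t],\qquad h_{kt}=g_{kt}h_{0t}.
$$

By the exclusion restriction,

$$
\int h_{kt}(y)e^{\mathrm ijy}\,dy=\int_0^1x_t(u)^k\,\theta_j(u)\,e^{\mathrm ijQ_t(u)}\,du. \tag{2.4}
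$$

For $k=0$ this is a linear regression of $e^{\mathrm ijy_t}$ on the curve $e^{\mathrm ijQ_t}$, with coefficient $\theta_j$. We fit that regression and insert the coefficient in (2.4) for $k\ge1$.

Let $[\,\cdot\,]$ denote truncation to $[-1,1]$. Put $\widehat m_t=\int\widehat Q_t$ and $\widehat x_t=[\widehat Q_t-\widehat m_t]$. Fix $\beta\ge0$ and an even integer $K$, and set

$$
\rho_j=Kj^{2\beta+1}/n,\qquad w_j=\min\{1,\,2(1-|j|/K)\}.
$$

**Algorithm 2 (Realized Effects).**

*Step 1:* Split the treated periods into two consecutive halves. Call one half $E$. Let $I$ be the other half with the $\ell$ periods nearest to $E$ removed.

*Step 2:* For $j=1,\dots,K$, compute

$$
\widehat\theta_j=\operatorname*{argmin}_{\theta\in L^2[0,1]}\ \frac1{|I|}\sum_{t\in I}\Big|e^{\mathrm ijy_t}-\int_0^1\theta\, e^{\mathrm ij\widehat Q_t}\Big|^2+\rho_j\int_0^1|\theta|^2 .
$$

Set $\widehat\theta_0=1$, and let $\widehat\theta_{-j}$ be the complex conjugate of $\widehat\theta_j$.

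*Step 3:* For $t\in E$, put

$$
\widehat h_{kt}(y)=\frac1{2\pi}\sum_{|j|\le K}w_je^{-\mathrm ijy}\int_0^1\widehat x_t^{\,k}\,\widehat\theta_j\,e^{\mathrm ij\widehat Q_t},\qquad \widehat g_{kt}=\big[\widehat h_{kt}/\widehat h_{0t}\big],
$$

with $\widehat g_{kt}=0$ where $\widehat h_{0t}\le0$.

*Step 4:* Report $\widehat\alpha_t=y_t-\widehat m_t-\widehat g_{1t}(y_t)$. Exchange the halves and repeat.

Step 2 consists of $K$ kernel ridge regressions, each in closed form. The algorithm does not need to know $d$, or which factors are the volatility factors.

### 2.3 Inference

Let $\widehat\sigma_t^2=\max\{\widehat g_{2t}(y_t)-\widehat g_{1t}(y_t)^2,0\}$. For a level $1-a$ and any fixed $b>0$, we use the interval

$$
\mathcal C_t=\widehat\alpha_t\pm\big(\widehat\sigma_t/\sqrt a+b\big).
$$

Coverage is measured as the fraction of treated periods with $\alpha_t\in\mathcal C_t$.

## 3 Asymptotic Theory

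We write $\|\cdot\|$ for the norm of $L^2[0,1]$.

**Assumption 1 (Exclusion and Weak Dependency).** The sequence $(\alpha_t,U_t)$ is strictly stationary, geometrically absolutely regular, and independent of the factors and the control outcomes. Moreover $|\alpha_t|\le1$.

**Assumption 2 (Volatility Factors).**

(i) For $t>T_0$, the sequence $(s_t,q_t)$ is strictly stationary and geometrically absolutely regular, and $|x_t|\le1$.

(ii) Given $q_t$, the vector $s_t$ is supported on a fixed compact box $S$, with a density between two positive constants.

(iii) The curve $q_t$ and its first $p=\lceil2\beta+2\rceil$ derivatives are bounded by a constant. The derivative of its first coordinate is at least a positive constant.

**Assumption 3 (First Stage).** We have $T_0/T\to\eta\in(0,1)$. The curves $\widehat Q_t$ are computed from the controls and from $y_1,\dots,y_{T_0-\ell}$. For a known sequence $n\le T$,

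$$
T_1^{-1}\sum_{t>T_0}\|\widehat Q_t-Q_t\|^2=O_p(1/n).
$$

**Assumption 4 (Tuning).** $\log^4T\le K\le n^{1/(2\beta+3)}$.

Assumption 1 places no restriction on the dependence between $\alpha_t$ and $U_t$. Assumption 2 places none on $m_t$, which may trend, and it allows the factors to have different laws before and after treatment. Their conditional density need not be smooth. Example (2.3) satisfies Assumptions 1 and 2 once $u_t$ and $f_{3t}$ are truncated and the outcome is rescaled. Lemma 1 in the Appendix verifies Assumption 3 for Algorithm 1. For factors that depend on $\tau$, Assumption 3 is a high-level condition, and any polynomial rate is admissible.

Our first result concerns the population and does not use these assumptions. Hold fixed everything except $s$, and write $y^1=m+s'q(U)+\alpha$. Let $F(\cdot\mid s)$ and $Q^1(\cdot\mid s)$ be the distribution and quantile functions of $y^1$. The QTT is $\delta(\tau\mid s)=Q^1(\tau\mid s)-m-s'q(\tau)$.

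**Theorem 1.** *Suppose that $\alpha$ and $q(U)$ are square integrable, and that the law of $(\alpha,U)$ is the same for all $s$ in an open box.*

*(i) Fix $s$. If $F$ is continuously differentiable with $\partial_yF>0$ near $(Q^1(\tau\mid s),s)$ for every $\tau\in(0,1)$, then for almost every $\tau$,*

$$
\mathbb E\big[\alpha\mid y^1=Q^1(\tau\mid s)\big]=\delta(\tau\mid s)-s'\nabla_s\delta(\tau\mid s). \tag{3.1}
$$

*(ii) For almost every $s$, $\mathbb E\operatorname{Var}(\alpha\mid y^1)<\operatorname{Var}(y^0)$.*

*(iii) If $\delta(\tau\mid s)=\delta(\tau)$ does not depend on $s$, then $\alpha=\delta(U)$ almost surely. If in addition $y^1$ is continuously distributed, then $\operatorname{Var}(\alpha\mid y^1)=0$.*

The correction term in (3.1) can reverse a conclusion. Let $y^0=m+sX$ and $\alpha=-X+Z$, with $X,Z$ independent standard normal and $1<s<2$. With $\omega^2=(s-1)^2+1$, the QTT is $(\omega-s)\Phi^{-1}(\tau)$, while (3.1) equals $(2-s)\Phi^{-1}(\tau)/\omega$. The QTT is positive at every quantile below the median. Yet in the periods that fall there, the policy lowered the outcome on average.

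Part (iii) shows that, under the exclusion restriction, a constant QTT implies rank invariance. The next theorem recovers the realized effects without imposing either.

**Theorem 2.** *Let Assumptions 1–4 hold with $K^{2\beta+3}=o(n)$, and suppose that $y_t^1$ has a density given the factors. Then:*

*(i) $T_1^{-1}\sum_{t>T_0}\big(|\widehat\alpha_t-\alpha_t^*|+|\widehat\sigma_t^2-\sigma_t^2|\big)\xrightarrow{p}0$.*

*(ii) $T_1^{-1}\sum_{t>T_0}(\widehat\alpha_t-\alpha_t)^2\xrightarrow{p}R^*$, and $R^*<R^{SC}$.*

*(iii) $T_1^{-1}\sum_{t>T_0}\mathbf 1\{\alpha_t\in\mathcal C_t\}\ge1-a-o_p(1)$.*

*If the QTT does not depend on the factors, then $R^*=0$ and the average half-length of $\mathcal C_t$ converges in probability to $b$.*

For rates, let $\mathcal P(\beta,M)$ be the set of laws $\mu$ with

$$
\sum_{j\in\mathbb Z}(1+|j|)^{2\beta}\|\theta_j\|^2\le M .
$$

For $\beta=0$ this says that $(\alpha_t,U_t)$ has a square-integrable density. For $\beta>0$ it adds $\beta$ derivatives in the effect, and none in the rank. Put

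$$
r_n=n^{-(2\beta+1)/(4\beta+6)} .
$$

**Theorem 3.** *Let Assumptions 1–4 hold with $K\asymp n^{1/(2\beta+3)}$ and $\mu\in\mathcal P(\beta,M)$. For every fixed $k\ge1$ and $\underline h>0$,*

$$
\frac1{T_1}\sum_{t>T_0}\Big(|\widehat\alpha_t-\alpha_t^*|+|\widehat g_{kt}(y_t)-g_{kt}(y_t)|\Big)=O_p(r_n),
$$

$$
\frac1{T_1}\sum_{t>T_0}(\widehat\alpha_t-\alpha_t^*)^2\,\mathbf 1\{h_{0t}(y_t)\ge\underline h\}=O_p(r_n^2).
$$

*Further, for any selection rule $B_t=B(y_t,Q_t)\in\{0,1\}$,*

$$
\frac1{T_1}\sum_{t>T_0}B_t(\widehat\alpha_t-\alpha_t)=O_p(r_n).
$$

*These bounds are uniform over $\mathcal P(\beta,M)$ when the constants in the assumptions are held fixed.*

The last bound permits selection on the outcome itself, such as the quarters with negative growth. Averaging synthetic control gaps over such quarters is generally inconsistent, because the selection also picks out negative shocks.

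When $T=O(N)$, Algorithm 1 gives $n\asymp T$. The resulting rate cannot be improved, even if the factors and loadings are known. Consider the design with independent periods, $d=1$, $m_t=0$, $q_t(u)=(2u-1)/10$ and $s_t$ uniform on $[1,2]$.

**Theorem 4.** *Let $\beta\ge0$, let $M$ be sufficiently large, and let $T_1\asymp T$. In this design, with $Q_t$ known, there is $c>0$ such that the following hold. The infima are over all estimators, and the suprema are over $\mu\in\mathcal P(\beta,M)$.*

$$
\text{(i)}\quad\liminf_{T\to\infty}\ \inf_{\widetilde\alpha}\ \sup_\mu\ \mathbb P\Big(\frac1{T_1}\sum_{t>T_0}|\widetilde\alpha_t-\alpha_t^*|\,\mathbf 1\{h_{0t}(y_t)\ge\tfrac14\}\ge c\,r_T\Big)\ge\frac12 .
$$

$$
\text{(ii)}\quad\liminf_{T\to\infty}\ \inf_{\widetilde\psi}\ \sup_\mu\ \mathbb P\Big(\big|\widetilde\psi-\mathbb E[\alpha_t\mid U_t\le\tfrac12]\big|\ge\frac c{\log T}\Big)\ge\frac12 .
$$

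By the Cauchy–Schwarz inequality, part (i) also matches the squared-error bound in Theorem 3. Part (ii) holds for every $\beta$. Thus the joint law is nearly impossible to learn over the same class on which its Bayes rule is learned at a polynomial rate.

## 4 Extensions

### 4.1 Effects That Depend on Time or on the Untreated Outcome

Theorem 1 holds conditionally on any other variables. For identification, only the volatility factors have to be excluded from the law of the effect.

For estimation, a parametric component can be moved into the first stage. Suppose that

$$
y_t^1=\zeta_0y_t^0+\zeta_1'z_t+\alpha_t,\qquad \zeta_0>0,
$$

where $z_t$ is observed and exogenous, and $\alpha_t$ now denotes the remaining component of the effect. This covers policies that fade over time or that dampen the untreated outcome. The model is (2.1) with $Q_t$ replaced by $\zeta_0Q_t+\zeta_1'z_t$. Suppose that $(\zeta_0,\zeta_1)$ is estimated from an initial block of treated periods, accurately enough for Assumption 3 to hold for the new curves. Then Theorems 2 and 3 apply to the later periods, and $y_t^0$ is recovered by inverting the affine map.

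### 4.2 Multiple Treated Units

The factors are estimated once. The remaining steps are applied to each treated unit separately, and each unit may have its own law $\mu$.

## 5 Conclusions

Volatility factors carry information about the counterfactual shock of a treated unit. Under an exclusion restriction, this information yields estimates of period-specific effects that are asymptotically optimal, strictly improve on the oracle synthetic control, and converge at the minimax rate.

The results have limitations. The exclusion restriction concerns both potential outcomes jointly and cannot be verified from data. Theorems 2 and 3 require bounded shocks and effects, so they cover Gaussian designs only after truncation. The optimal tuning depends on $\beta$. Assumption 3 is verified here only for factors that do not depend on $\tau$. We have not studied finite-sample performance.

## Appendix A: Proofs

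The letters $c,C$ denote positive constants that may change from line to line. We write $\operatorname{avg}_I$ for the average over $t\in I$.

We use three standard facts about a geometrically absolutely regular sequence (Rio, 2017; Yu, 1994).

- Covariances of bounded functions of its terms decay geometrically in the lag.
- A sum of at most $T$ centered bounded functions of its terms has fourth moment at most $CT^2$.
- Blocks separated by gaps of length $\ell$ are within $Ce^{-c\ell}$ per gap, in total variation, of independent blocks.

We first verify the first stage. The rate for $\widehat f_t$ assumed below is Theorem 1 of Chen et al. (2021), under their conditions on the controls. Their sign indeterminacy does not affect $\widehat Q_t$.

**Lemma 1.** *Let Assumption 1 hold, $T_0/T\to\eta\in(0,1)$, $n=\min\{N,T\}\to\infty$ and $Q_t(\tau)=\lambda(\tau)'f_t$. Suppose that:*

- *$f_t$ and $\widehat f_t$ are uniformly bounded, and $T^{-1}\sum_t|\widehat f_t-f_t|^2=O_p(1/n)$;*
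- *$c\le\partial_\tau Q_t(\tau)\le C$ for $t\le T_0$;*
- *the average of $f_tf_t'$ over $t\le T_0-\ell$ has smallest eigenvalue at least $c$;*
- *$\mathcal B$ contains a $c$-neighborhood of every $\lambda(\tau)$.*

*Then Algorithm 1 satisfies Assumption 3.*

**Proof.** Condition on the factors and the controls, on the event that the mean squared factor error is at most $C_0/n$. A subgradient of the quantile regression objective at $l$ is

$$
G(l)=\operatorname{avg}_{t\le T_0-\ell}\ \widehat f_t\big(\mathbf 1\{y_t\le l'\widehat f_t\}-\tau\big).
$$

Let $v$ be a unit vector. Let $C_1n^{-1/2}\le w\le w_\tau:=c_1\min\{\tau,1-\tau\}$, with $c_1$ small and $C_1$ large. The distribution function of $y_t$ is Lipschitz, and its slope is bounded below between $Q_t(\tau)$ and $Q_t(\tau)+wv'f_t$. Replacing $\widehat f_t$ by $f_t$ changes $\mathbb EG$ by $O(n^{-1/2})$. Hence, at $l=\lambda(\tau)+wv$,

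$$
v'\mathbb EG\ge2c_2w,\qquad |\mathbb EG|\le C_2w/2 .
$$

Take a finite $c_2/(2C_2)$-net of the unit sphere. By the fourth moment bound, with probability at least $1-C/(T^2w^4)$ we have $v'G\ge c_2w$ and $|G|\le C_2w$ at $l=\lambda(\tau)+wv$, for every $v$ in the net.

Write $\widehat\lambda(\tau)-\lambda(\tau)=R\widehat v$ with $|\widehat v|=1$, and take the net point $v$ closest to $\widehat v$. Convexity and the optimality of $\widehat\lambda(\tau)$ give $G'(R\widehat v-wv)\le0$. Thus $Rc_2w/2\le C_2w^2$, so $R\le Cw$. Since $R$ is bounded, integrating this tail bound gives

$$
\mathbb ER^2\le C/n+C/(T^2w_\tau^4).
$$

The integral of the right side over $[n^{-1/3},1-n^{-1/3}]$ is $O(1/n)$. The conditions imply that $\lambda$ is Lipschitz, so the two end intervals also contribute $O(1/n)$. Finally,

$$
\|\widehat Q_t-Q_t\|^2\le C\big(\|\widehat\lambda-\lambda\|^2+|\widehat f_t-f_t|^2\big).\qquad\square
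$$

For $\Delta\in L^2[0,1]$, define

$$
\Phi_{jkt}\Delta=\int_0^1x_t^k\,\Delta\,e^{\mathrm ijQ_t},\qquad \mathcal N_{jk}(\Delta)=\mathbb E|\Phi_{jkt}\Delta|^2 .
$$

The modulus of $\Phi_{jkt}\Delta$ does not involve $m_t$, so $\mathcal N_{jk}$ is a deterministic quadratic form that does not depend on $t$.

The next lemma is the key step. Part (a) is the half-derivative gain known from velocity averaging (Golse et al., 1988). Part (b) says that an error which is nearly invisible in the observed distribution is also nearly invisible in every posterior moment.

**Lemma 2.** *Let Assumption 2 hold, and fix $k\ge0$ and $\varepsilon>0$. For all $j\ge1$, $0<\gamma\le1$ and $\Delta\in L^2[0,1]$,*

$$
\text{(a)}\ \ \mathcal N_{jk}(\Delta)\le C\|\Delta\|^2/j,\qquad\qquad \text{(b)}\ \ \mathcal N_{jk}(\Delta)\le C\gamma^{-\varepsilon}\big\{\mathcal N_{j0}(\Delta)+\gamma\|\Delta\|^2/j\big\}.
$$

**Proof.** Condition on $q_t=q$, and put $\varphi(s)=\int\Delta e^{\mathrm ijs'q}$. For a multi-index $\iota$,

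$$
\partial^\iota\varphi=(\mathrm ij)^{|\iota|}\int q^\iota\Delta\, e^{\mathrm ijs'q}.
$$

Let $|\varphi|_k^2=\sum_{|\iota|=k}\int_S|\partial^\iota\varphi|^2ds$. Fix $s_2,\dots,s_d$, change variables from $u$ to $q_1(u)$, and apply Plancherel's identity in $s_1$. Since $q_1'\ge c$ and $q$ is bounded, we obtain for every order $\nu$

$$
|\varphi|_\nu^2\le C_\nu\,j^{2\nu-1}\|\Delta\|^2. \tag{A.1}
$$

Expanding $(s'q)^k$ and using the two bounds on the density of $s_t$ gives

$$
\mathcal N_{jk}(\Delta)\le Cj^{-2k}\,\mathbb E|\varphi|_k^2,\qquad \mathbb E|\varphi|_0^2\le C\mathcal N_{j0}(\Delta).
$$

Part (a) follows from (A.1).

For $\nu>k$ and $0<w\le1$, the Sobolev interpolation inequality on a box (Adams and Fournier, 2003, Theorem 5.2) states that

$$
|\varphi|_k^2\le Cw^{-2k}\big(|\varphi|_0^2+w^{2\nu}|\varphi|_\nu^2\big).
$$

Take $w=\gamma^{1/(2\nu)}/j$ and use (A.1). This gives

$$
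j^{-2k}|\varphi|_k^2\le C\gamma^{-k/\nu}\big(|\varphi|_0^2+\gamma\|\Delta\|^2/j\big).
$$

Choose $\nu$ with $k/\nu\le\varepsilon$ and take expectations. $\square$

From now on, put

$$
\kappa=K^{2\beta+3}/n,\qquad \gamma_j=j\rho_j=\kappa(j/K)^{2\beta+2},\qquad \varepsilon=1/(4\beta+4).
$$

By Assumption 4, for $1\le j\le K$,

$$
\gamma_j\le\kappa\le1,\qquad j^2/n\le\rho_j\le1,\qquad T\rho_j\ge K\ge\log^4T. \tag{A.2}
$$

**Lemma 3.** *Let Assumptions 2 and 4 hold with $n\le T$. Fix $k$ and a block $I$ of at least $cT$ consecutive treated periods. With probability tending to one, the quadratic forms*

$$
\operatorname{avg}_I|\Phi_{jkt}\Delta|^2+\rho_j\|\Delta\|^2\qquad\text{and}\qquad \mathcal N_{jk}(\Delta)+\rho_j\|\Delta\|^2
$$

*are within a constant factor of each other, for all $1\le j\le K$ and all $\Delta$.*

**Proof.** The function $x_t^ke^{\mathrm ijx_t}$ is bounded by one and is $Cj$-Lipschitz. Replace it by its step approximation $\psi_t$ on $T$ equal cells. This changes $|\Phi_{jkt}\Delta|$ by at most $Cj\|\Delta\|/T\le C\rho_j^{1/2}\|\Delta\|$, so it changes both forms by at most a constant factor. The problem is now $T$-dimensional.

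Split $I$ into arithmetic progressions with step $\lceil\log^2T\rceil$. At a total variation cost of $CTe^{-c\log^2T}$, we may treat the terms within each progression as independent. Each progression has $n'\ge cT/\log^2T$ terms.

Let $\Sigma=\mathbb E\psi_t\psi_t^*$. The matrices

$$
(\Sigma+\rho_j)^{-1/2}(\psi_t\psi_t^*+\rho_j)(\Sigma+\rho_j)^{-1/2}
$$

are positive semidefinite, have mean equal to the identity, and have norm at most $2/\rho_j$. By the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1), their average over a progression has spectrum in $[1/2,3/2]$, except with probability at most $2Te^{-cn'\rho_j}$. By (A.2) this is at most $2Te^{-c\log^2T}$. Take a union bound over $j$ and the progressions, and then average over the progressions. $\square$

In Lemma 4 and the proofs of Theorems 2 and 3, we treat one evaluation half $E$ at a time. The shocks used in the first stage, those in $I$, and those in $E$ are separated by gaps of length $\ell$. At a total variation cost of $o(1)$, we take these three blocks to be independent.

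The function $h_{kt}$ is supported in $[m_t-2,m_t+2]$. All Fourier series and norms in $y$ refer to the interval $[m_t-\pi,m_t+\pi]$. Let $V_K$ multiply the $j$th Fourier coefficient by $w_j$ for $|j|\le K$, and by zero otherwise.

**Lemma 4.** *Let Assumptions 1–4 hold. For each $k\ge0$,*

$$
\operatorname{avg}_E\int\big|\widehat h_{kt}-V_Kh_{kt}\big|^2dy=O_p(\mathcal E),\qquad \mathcal E=\kappa^{3/4}K^{-2\beta-1}\sum_{j=1}^Kj^{2\beta}\|\theta_j\|^2+\kappa^{-1/2}\frac{K^2}n .
$$

**Proof.** Let $e_t=\|\widehat Q_t-Q_t\|$, and define $\widehat\Phi_{jkt}$ with $\widehat x_t,\widehat Q_t$ in place of $x_t,Q_t$. Centering and truncation are contractions, so

$$
|(\widehat\Phi_{jkt}-\Phi_{jkt})\Delta|\le(j+k)\,e_t\|\Delta\|. \tag{A.3}
$$

Condition on the factors, the controls and the first stage. Work on the event that $T_1^{-1}\sum e_t^2\le C_0/n$ and that Lemma 3 holds for $(I,0)$ and $(E,k)$. For large $C_0$, this event has limiting probability arbitrarily close to one. By (A.2), for $1\le j\le K$ the average of the square of (A.3) over $I$ or $E$ is at most $C\rho_j\|\Delta\|^2$.

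**Step 1: the ridge regression.** This step follows the effective dimension argument of Caponnetto and De Vito (2007). Fix $1\le j\le K$, and put

$$
\widehat\Sigma=\operatorname{avg}_I\widehat\Phi_{j0t}^*\widehat\Phi_{j0t},\qquad \Delta_j=\widehat\theta_j-\theta_j,\qquad D_j=\|(\widehat\Sigma+\rho_j)^{1/2}\Delta_j\|^2 .
$$

By (2.4), $\epsilon_t=e^{\mathrm ijy_t}-\Phi_{j0t}\theta_j$ is bounded and has conditional mean zero. The normal equation is

$$
(\widehat\Sigma+\rho_j)\Delta_j=\operatorname{avg}_I\widehat\Phi_{j0t}^*\big\{\epsilon_t+(\Phi_{j0t}-\widehat\Phi_{j0t})\theta_j\big\}-\rho_j\theta_j .
$$

Apply $(\widehat\Sigma+\rho_j)^{-1/2}$ to both sides. The two terms involving $\theta_j$ have squared norm at most $C\rho_j\|\theta_j\|^2$. The covariances of $\epsilon_t$ are summable. Therefore

$$
\mathbb ED_j\le C\rho_j\|\theta_j\|^2+\frac CT\operatorname{tr}\big\{\widehat\Sigma(\widehat\Sigma+\rho_j)^{-1}\big\}.
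$$

**Step 2: the effective dimension.** Let $P$ be the projection onto piecewise polynomials of degree $p-1$ on $\lceil j\gamma_j^{-\varepsilon}\rceil$ equal cells of $[0,1]$. The $p$th derivative of $e^{\mathrm ijQ_t}$ is at most $Cj^p$ in modulus, and $\varepsilon p\ge1/2$. Taylor's theorem gives

$$
\|(1-P)e^{\mathrm ijQ_t}\|^2\le C\gamma_j^{2\varepsilon p}\le Cj\rho_j .
$$

The operator $\widehat\Sigma(\widehat\Sigma+\rho_j)^{-1}$ is bounded both by the identity and by $\widehat\Sigma/\rho_j$. Its trace is therefore at most

$$
\operatorname{rank}P+\rho_j^{-1}\operatorname{avg}_I\|(1-P)e^{\mathrm ij\widehat Q_t}\|^2\le Cj\gamma_j^{-\varepsilon},
$$

where we used $\operatorname{avg}_Ij^2e_t^2\le C\rho_j$. Hence

$$
\mathbb ED_j\le C\big(\rho_j\|\theta_j\|^2+j\gamma_j^{-\varepsilon}/T\big). \tag{A.4}
$$

**Step 3: transfer to the posterior moments.** Lemma 3 on $I$ and (A.3) give

$$
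\mathcal N_{j0}(\Delta_j)+\rho_j\|\Delta_j\|^2\le CD_j .
$$

Lemma 3 on $E$ and Lemma 2(b) with $\gamma=\gamma_j$ then give $\operatorname{avg}_E|\Phi_{jkt}\Delta_j|^2\le C\gamma_j^{-\varepsilon}D_j$. Applying (A.3) to $\widehat\theta_j=\theta_j+\Delta_j$, we obtain

$$
\operatorname{avg}_E\big|\widehat\Phi_{jkt}\widehat\theta_j-\Phi_{jkt}\theta_j\big|^2\le C\gamma_j^{-\varepsilon}D_j+C\rho_j\|\theta_j\|^2 .
$$

For $j=0$ the left side is at most $C/n$, since $\widehat\theta_0=\theta_0=1$. Negative $j$ follow by conjugation.

Now $\gamma_j^{-\varepsilon}=\kappa^{-\varepsilon}(K/j)^{1/2}$ and $\varepsilon\le1/4$. So

$$
\gamma_j^{-\varepsilon}\rho_j\le\kappa^{3/4}j^{2\beta}K^{-2\beta-1},\qquad j\gamma_j^{-2\varepsilon}\le\kappa^{-1/2}K .
$$

Sum over $j$, and use (A.4), Parseval's identity and Markov's inequality. $\square$

We now prove the theorems.

**Proof of Theorem 1.** (i) Let $\phi$ be smooth, with compact support in the range of $Q^1(\cdot\mid s)$. We have

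$$
\mathbb E\int_{-\infty}^{y^1}\phi(y)\,dy=\int\phi(y)\{1-F(y\mid s)\}\,dy .
$$

Differentiating in $s$ gives $\mathbb E[q(U)\phi(y^1)]=-\int\phi\,\nabla_sF\,dy$. Hence, at $y=Q^1(\tau\mid s)$ for almost every $\tau$,

$$
\mathbb E[q(U)\mid y^1=y]=-\nabla_sF/\partial_yF=\nabla_sQ^1(\tau\mid s)=q(\tau)+\nabla_s\delta(\tau\mid s).
$$

Substitute this in $\alpha=y^1-m-s'q(U)$.

(ii) The covariance

$$
\operatorname{Cov}(y^0,y^1)=\operatorname{Var}(s'q(U))+\operatorname{Cov}(s'q(U),\alpha)
$$

is a polynomial in $s$. Its coefficient on $s_1^2$ is $\operatorname{Var}q_1(U)>0$, so it is nonzero for almost every $s$. At such $s$, linear prediction of $y^0$ from $y^1$ has mean squared error below $\operatorname{Var}(y^0)$. Finally, $\operatorname{Var}(\alpha\mid y^1)=\operatorname{Var}(y^0\mid y^1)$.

(iii) We use the characterization of comonotonicity by the law of a sum (Cheung, 2010). Let $Y$ be the treated outcome at $s$, with quantile function $R$. Increase $s_1$ by a small $w>0$, and put $D=wq_1$. The treated outcome becomes $Y+D(U)$, and by hypothesis its quantile function is $R+D$. Equating second moments gives

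$$
\mathbb E[YD(U)]=\int_0^1RD .
$$

By Hoeffding's covariance identity, the joint distribution function of $(Y,D(U))$ must then equal its Fréchet upper bound. So this pair has the law of $(R(U),D(U))$. Since $D$ is strictly increasing, $Y=R(U)$ almost surely, which means $\alpha=\delta(U)$. If $Y$ is continuously distributed, $R$ is strictly increasing and $Y$ determines $U$. $\square$

**Proof of Theorem 2.** We claim that, pointwise in $y$,

$$
|\widehat g_{kt}-g_{kt}|\,h_{0t}\le|\widehat h_{kt}-h_{kt}|+3|\widehat h_{0t}-h_{0t}| . \tag{A.5}
$$

Recall that $|g_{kt}|\le1$. If $\widehat h_{0t}\le0$, the left side is at most $h_{0t}\le|\widehat h_{0t}-h_{0t}|$. Otherwise,

$$
|\widehat g_{kt}-g_{kt}|\,\widehat h_{0t}\le|\widehat h_{kt}-g_{kt}\widehat h_{0t}|\le|\widehat h_{kt}-h_{kt}|+|\widehat h_{0t}-h_{0t}|,
$$

and replacing $\widehat h_{0t}$ by $h_{0t}$ on the left costs at most $2|\widehat h_{0t}-h_{0t}|$. This proves (A.5).

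Given everything but the shocks in $E$, the outcome $y_t$ has density $h_{0t}$. So the conditional mean of $|\widehat g_{kt}(y_t)-g_{kt}(y_t)|$ is at most the integral of the right side of (A.5).

Since $\|\theta_j\|\le1$, we have $\mathcal E\le\kappa^{3/4}+(K/n)^{1/2}\to0$. The operator $V_K$ is twice one Fejér mean minus another. It therefore has norm at most 3 on $L^1$ and converges strongly to the identity. By stationarity and dominated convergence,

$$
\mathbb E\operatorname{avg}_E\int|V_Kh_{kt}-h_{kt}|\,dy\to0 .
$$

Lemma 4 and Markov's inequality now give $\operatorname{avg}_E|\widehat g_{kt}(y_t)-g_{kt}(y_t)|\xrightarrow{p}0$. Part (i) follows, because $\sigma_t^2=g_{2t}(y_t)-g_{1t}(y_t)^2$ and

$$
|\widehat\alpha_t-\alpha_t^*|\le e_t+|\widehat g_{1t}(y_t)-g_{1t}(y_t)|. \tag{A.6}
$$

The last term in (A.6) is bounded, so the average of $(\widehat\alpha_t-\alpha_t^*)^2$ also tends to zero. The variable $(\alpha_t^*-\alpha_t)^2$ is a bounded function of the stationary mixing sequence $(\alpha_t,U_t,s_t,q_t)$, so its average tends to $R^*$. Theorem 1(ii), applied given $q_t$, gives $R^*<R^{SC}$. This proves (ii).

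By Chebyshev's inequality and the law of large numbers, $|\alpha_t-\alpha_t^*|\le\sigma_t/\sqrt a$ in a fraction at least $1-a-o_p(1)$ of the periods. By (i), $|\widehat\alpha_t-\alpha_t^*|+|\widehat\sigma_t-\sigma_t|/\sqrt a\le b$ in all but a vanishing fraction. This proves (iii). The last claim follows from (i) and Theorem 1(iii). $\square$

**Proof of Theorem 3.** Here $\kappa\asymp1$, so $\mathcal E\le C(MK^{-2\beta-1}+K^2/n)\le Cr_n^2$. By (2.4), Parseval's identity and Lemma 2(a),

$$
\mathbb E\int|V_Kh_{kt}-h_{kt}|^2dy\le C\sum_{j>K/2}\frac{\|\theta_j\|^2}j\le CMK^{-2\beta-1}.
$$

With Lemma 4, this gives $\operatorname{avg}_E\int|\widehat h_{kt}-h_{kt}|^2dy=O_p(r_n^2)$.

The first bound follows from (A.5), (A.6) and the Cauchy–Schwarz inequality. For the second, square (A.5) and divide by $h_{0t}\ge\underline h$. For the third, note that given the factors, the variables $B_t(\alpha_t^*-\alpha_t)$ are bounded and centered, with summable covariances. Their average is thus $O_p(T^{-1/2})$, and the first bound controls the rest. All constants depend on $\mu$ only through $M$. $\square$

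**Proof of Theorem 4.** Only the treated periods are informative about $\mu$. Write $X=q(U)$, which is uniform on $[-1/10,1/10]$, and describe laws by the density of $(\alpha,X)$. Under the base law $\mu_0$, the effect is independent of $X$. It has a smooth density supported in $[-1,1]$ and equal to $\pi_0=0.6$ on $[-3/4,3/4]$.

For a function $\phi(a,x)$, put $\mathcal R\phi(y,s)=\int\phi(y-sx,x)\,dx$. If $\phi$ is the density of $(\alpha,X)$, then $\mathcal R\phi$ is the density of $y_t$ given $s_t=s$. Let $\mathcal F$ denote the Fourier transform. The transform of $\mathcal R\phi$ in $y$ is $\mathcal F\phi(\omega,s\omega)$. With norms over $\mathbb R\times[1,2]$, Plancherel's identity gives

$$
\|\mathcal R\phi\|_2^2=\frac1{2\pi}\iint_{1\le\xi/\omega\le2}\frac{|\mathcal F\phi(\omega,\xi)|^2}{|\omega|}\,d\xi\,d\omega. \tag{A.7}
$$

*Part (i).*

**Step 1: the hypotheses.** In this proof, let $K=\lceil T^{1/(2\beta+3)}\rceil$ and $A=c_0K^{-\beta}$, with $c_0$ small. Put $\varrho=A/\sqrt K\asymp r_T$. Let $\chi\ge0$ be smooth, nonzero and supported in $(0,1/20)$.

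Consider the $D\asymp K^2$ grid cells $[l_1/K,(l_1+1)/K]\times[l_2/K,(l_2+1)/K]$ contained in $[-1/4,1/4]\times[1/20,1/10]$. For $\vartheta\in\{-1,1\}^D$, define

$$
G_\vartheta(a,x)=A\sum_l\vartheta_l\,\chi'(Ka-l_1)\chi(Kx-l_2),\qquad \mu_\vartheta=\mu_0+G_\vartheta/x .
$$

The perturbation integrates to zero in $a$, so the law of $X$ is unchanged. Its Sobolev norm of order $\beta$ in $a$ is at most $CAK^\beta=Cc_0$. Thus $\mu_\vartheta\in\mathcal P(\beta,M)$ for small $c_0$ and large $M$.

The observed law changes only on $\{|y|\le1/2\}$. On that set, the observed density and the posterior mean of $sX$ are

$$
h_\vartheta=\pi_0+\mathcal R(G_\vartheta/x)\in[\tfrac14,1],\qquad g_\vartheta=s\,\mathcal RG_\vartheta/h_\vartheta .
$$

**Step 2: norms.** Let $\phi$ be $G_\vartheta$ or $G_\vartheta/x$. Then $\phi$ has $L^2$ norm at most $CA$, and its antiderivative in $a$ has $L^2$ norm at most $CA/K$. By (A.7) and the Cauchy–Schwarz inequality,

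$$
\|\mathcal R\phi\|_2\le C\varrho. \tag{A.8}
$$

For a lower bound, restrict (A.7) to the square $[4\pi K,6\pi K]\times[6\pi K,8\pi K]$, which lies in the domain of integration. There,

$$
\mathcal F(G_\vartheta-G_{\vartheta'})(\omega,\xi)=AK^{-2}\,\mathcal F\chi'(\omega/K)\,\mathcal F\chi(\xi/K)\sum_l(\vartheta_l-\vartheta'_l)e^{\mathrm i(l_1\omega+l_2\xi)/K}.
$$

Both transforms are bounded away from zero on the square, because the support of $\chi$ is short. The square is one full period of the trigonometric sum. By Parseval's identity,

$$
\|\mathcal R(G_\vartheta-G_{\vartheta'})\|_2\ge c\varrho\quad\text{whenever }\vartheta,\vartheta'\text{ differ in at least }D/4\text{ places.} \tag{A.9}
$$

Each line $\{a+sx=y\}$ meets $O(K)$ cells, and each cell contributes at most $CA/K$ to $\mathcal RG_\vartheta(y,s)$. By Khintchine's and Markov's inequalities, at least half of all $\vartheta$ satisfy $\|\mathcal RG_\vartheta\|_4\le C\varrho$.

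**Step 3: a separated set.** A Hamming ball of radius $D/4$ has at most $2^De^{-D/8}$ points. A greedy choice within that half therefore gives a set $\Theta$ of at least $e^{D/8}/2$ vectors, any two of which satisfy (A.9). Hölder's inequality $\|f\|_1\ge\|f\|_2^3/\|f\|_4^2$ shows that (A.9) also holds in $L^1$ for these pairs.

By (A.8), $g_\vartheta$ differs from $s\mathcal RG_\vartheta/\pi_0$ by at most $C\varrho^2$ in $L^1$ on $\{|y|\le1/2\}$. Thus, on that set and for distinct $\vartheta,\vartheta'\in\Theta$,

$$
\|g_\vartheta-g_{\vartheta'}\|_1\ge c\varrho,\qquad \|g_\vartheta-g_{\vartheta'}\|_2\le C\varrho .
$$

**Step 4: reduction to testing.** Let $Z_t=|g_\vartheta-g_{\vartheta'}|(y_t,s_t)\,\mathbf 1\{|y_t|\le1/2\}$. Under $\mu_\vartheta$, these are independent nonnegative variables with $\mathbb EZ_t\ge c\varrho$ and $\mathbb EZ_t^2\le C\varrho^2$. Their average falls below half of its mean with probability at most

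$$
\exp\{-T_1(\mathbb EZ_t)^2/(8\mathbb EZ_t^2)\}\le e^{-cT}.
$$

Since $\log|\Theta|\le D=o(T)$, with probability tending to one this happens for no $\vartheta'$. On that event, any estimator whose loss in (i) is below a small multiple of $\varrho$ determines $\vartheta$, by minimum empirical distance over the periods with $|y_t|\le1/2$.

By (A.8), the Kullback–Leibler divergence of the sample under $\mu_\vartheta$ from the sample under $\mu_0$ is at most $CT\varrho^2\le Cc_0^2K^2$. For small $c_0$, Fano's inequality shows that every decoder errs with probability at least $3/4$ under some $\vartheta\in\Theta$. This proves (i).

*Part (ii).* We use Ehrenpreis cutoffs. Let $J=\lceil2\log T\rceil$ and $b_0=\lceil\beta\rceil+4$. Let $\chi$ now be the density of a sum of independent uniform variables, $b_0$ of them on $[-1/(20b_0),1/(20b_0)]$ and $J$ of them on $[-1/(20J),1/(20J)]$.

Then $\chi$ is even, unimodal and supported in $[-1/10,1/10]$, so $\chi(0)\ge5$. Its first $b_0-1$ derivatives are bounded uniformly in $J$. Moreover,

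$$
|\mathcal F\chi(\omega)|\le C(1+|\omega|)^{-4}\min\{1,(20J/|\omega|)^J\}.
$$

Put $W=80eJ$ and $\phi(a,x)=c_0\chi'(a)\chi(x)\sin(Wx)$. For small $c_0$, both $\mu_0+\phi$ and $\mu_0-\phi$ belong to $\mathcal P(\beta,M)$, since that class requires no smoothness in $x$.

For $s\in[1,2]$, either $|\omega|\ge W/4$ or both $|s\omega\pm W|\ge W/2$. Hence

$$
|\mathcal F\phi(\omega,s\omega)|\le Ce^{-J}(1+|\omega|)^{-3},\qquad\text{so}\qquad |\mathcal R\phi|\le CT^{-2}.
$$

The two sample laws are therefore within $C/T$ in total variation. On the other hand, integration by parts gives

$$
\iint a\,\mathbf 1\{x\le0\}\,\phi\,da\,dx=c_0\chi(0)/W+O(W^{-2}).
$$

So the two values of $\mathbb E[\alpha\mid U\le1/2]$ differ by at least $c/\log T$. The two-point testing bound proves (ii). $\square$
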